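# Least-squares regression adjustments without sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian covariates, a centered linear adjustment to a randomized experiment can be trained on the same units that it adjusts. For other designs, general theory asks either for sample splitting or for a fit that converges faster than $n^{-1/4}$. We show that if the adjustment minimizes a penalized sum of squares, the critical rate is instead $n^{-1/6}$. The penalty and the function class need not be convex, and the noise need only be log-concave. In particular, subset selection and other sparse least-squares fits give efficient treatment effect estimates with nearly $n^{2/3}$ selected variables, for every sub-Gaussian design. Our bound is sharp up to a factor $\sqrt{\log n}$. It rests on a stability property of least squares: deleting an observation changes the law of the fit by the square of the amount that information bounds suggest.

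## 1 Introduction

A standard way to sharpen a randomized experiment is to fit an outcome model in each arm and use it to correct for chance imbalance in the covariates. When there are few covariates, fitting and correcting on the same units costs nothing to first order [1].

Wager, Du, Taylor and Tibshirani [2] found that this remains true in any dimension if the data are Gaussian. Every risk-consistent linear adjustment computed from within-arm centered data is then efficient, because a Gaussian sample mean is independent of the centered sample. For other designs, and for non-linear fits, they turn to held-out folds.

Their leading examples are the lasso, the elastic net, ridge regression and subset selection. These share a property that the Gaussian argument never uses: each minimizes a penalized sum of squares. We ask how much protection this property gives by itself, once Gaussian covariates and linearity are gone.

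Existing general tools give it no credit. Suppose a fit searches a class of complexity $D$ and has error $r\asymp\sqrt{D/n}$. Empirical process bounds, and the information bounds of Russo and Zou [3], put the cost of reusing the data at $r\sqrt{D/n}\asymp r^2$. This is negligible when $r\ll n^{-1/4}$, that is, when $D\ll\sqrt n$. The same barrier appears in the Donsker conditions that motivate cross-fitting [4], and in the analysis of the lasso by Bloniarz et al. [5]. Chen, Syrgkanis and Austern [6] ask instead that replacing one observation move its fitted value by $o(n^{-1/2})$. For ordinary least squares, this again stops at $\sqrt n$ variables.

The results we know of beyond this barrier concern particular fits or designs, or add a correction to the estimator [7, 8, 9, 10]. The closest is that of Bellec and Zhang [8], who find a threshold at $n^{2/3}$ variables for the de-biased lasso with Gaussian covariates. They treat other convex penalties, still with Gaussian covariates, in [9].

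We show that for penalized least squares the cost of reusing the data is of order $br^2$, up to a logarithmic factor, where $b$ measures the pointwise size of the prediction error. In linear models with sub-Gaussian covariates $b\asymp r$, so the cost is cubic. A least-squares search over nearly $\exp(n^{2/3})$ specifications is then harmless, whereas other searches can fail at complexity about $\sqrt n$. We use no formula for the fit, which may be a discontinuous function of the data.

Section 3 gives the general result and applies it to sparse regression. Section 4 treats non-parametric fits, and Section 5 shows that the rates cannot be improved. Proofs are in the appendix.

## 2 Setting and notation

The triples $(X_i,Y_i^{(0)},Y_i^{(1)})$, $i\le n$, are i.i.d. and independent of the treatment assignments $W_i$. We observe $Y_i=Y_i^{(W_i)}$. We condition on the assignments throughout, and assume that the arm sizes satisfy $n_1/n\to\pi\in(0,1)$. All distributions may change with $n$. Write
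$$Y^{(w)}=\mu^{(w)}(X)+\varepsilon^{(w)},\qquad \mathbb E[\varepsilon^{(w)}\mid X]=0,\qquad \tau=\mathbb E[Y^{(1)}-Y^{(0)}].$$
The covariate law $P$ is arbitrary. In place of the Gaussian noise of [2], we assume:

**(N)** Given $X$, each $\varepsilon^{(w)}$ has a log-concave density with variance at least $\sigma_0^2$, where $\sigma_0>0$ is fixed.

The noise may be skewed, and its law may depend on $X$. Section 3.2 deals with discrete outcomes.

The fit $\hat\mu^{(w)}$ minimizes
$$\frac12\sum_{i:W_i=w}\big(Y_i-f(X_i)\big)^2+\operatorname{pen}_w(f). \tag{1}$$
The penalty is non-random, and the value $+\infty$ excludes $f$ from the search. Let $P_n$ and $P_{n,w}$ denote averages over the whole sample and over arm $w$. We study
$$\hat\tau=\bar Y_1-\bar Y_0+(P_n-P_{n,1})\hat\mu^{(1)}-(P_n-P_{n,0})\hat\mu^{(0)}, \tag{2}$$
which for linear fits is the unsplit estimator of [2]. Let $\hat\tau^*$ be its oracle version, computed with the true $\mu^{(w)}$. With $\hat g_w=\hat\mu^{(w)}-\mu^{(w)}$,
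$$\hat\tau-\hat\tau^*=(P_{n,0}-P_{n,1})\Big(\frac{n_0}{n}\,\hat g_1+\frac{n_1}{n}\,\hat g_0\Big). \tag{3}$$
The difficulty lies in the terms $(P_{n,w}-P)\hat g_w$, where a fit is averaged over its own training set.

A *library* is a union of $N$ affine subspaces of $L^2(P)$, called models, each of dimension at most $k$. Its complexity is
$$D=1+\log N+k\log n .$$
Examples are a finite list of predictors, with or without a free intercept, and the affine functions of boundedly many out of $p$ covariates. We assume that the penalty is lower semicontinuous on the library.

Let $\|g\|_2$ be the $L^2(P)$ norm, and let $\|g\|_{\psi_2}=\inf\{t>0:Pe^{g^2/t^2}\le2\}$, so that $\|g\|_2\le\|g\|_{\psi_2}\le 2\|g\|_\infty$. For $0<r\le b$, put
$$\mathcal F_w=\big\{f\text{ in the library}:\ \|f-\mu^{(w)}\|_2\le r,\ \ \|f-\mu^{(w)}\|_{\psi_2}\le b\big\}.$$
Let $\mathcal E_w$ be the event that $\hat\mu^{(w)}$ lies in $\mathcal F_w$ and is the only minimizer of (1) there. If only finitely many functions are searched, we drop uniqueness and break ties by a fixed ordering. The library, $r$ and $b$ only describe the fit, and the analyst need not know them.

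## 3 Regression adjustments with arbitrary designs

We first consider one arm, drop the index $w$, and write $n\ge3$ for its size. Let $\hat\mu^{-i}$ minimize (1) with the $i$-th term deleted. Write $\operatorname{TV}(\hat\mu,\hat\mu^{-i})$ for the total variation distance between the *laws* of the two fits.

**Proposition 1.** *Fix $x_1,\dots,x_n$. Let $Y_i=\mu(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent and mean-zero, with log-concave densities and variances $\sigma_i^2$. Minimize (1) over any finite subset of a library of complexity $D$, breaking ties by a fixed ordering. Then, for a universal constant $C$,*
$$\sum_{i=1}^n\operatorname{TV}(\hat\mu,\hat\mu^{-i})\le C\Big(D+\sum_{i=1}^n\frac{\mathbb E\big[(\hat\mu-\mu)^2(x_i)+(\hat\mu^{-i}-\mu)^2(x_i)\big]}{\sigma_i^2}\Big).$$

The bound does not depend on the size of the finite subset, which will let us pass to continuous classes. When the risk is of order $D/n$, the average distance is $O(D/n)$. For ordinary least squares with Gaussian noise, the distance is comparable to the leverage of $x_i$. Proposition 1 says that, on average, every penalized least-squares fit behaves in this way.

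Here is the reason. The fit carries about $D/n$ nats of information on a typical $\varepsilon_i$, so changing $\varepsilon_i$ can move its law by $\sqrt{D/n}$. Because $\varepsilon_i$ has mean zero, the linear part of this effect averages out, and only curvature matters. Let $q_f(t)$ be the probability that $f$ is chosen when $\varepsilon_i=t$. The outcome vectors for which $f$ wins form a convex set, *whatever the penalty is*. So $q_f$ is log-concave, and formally $q_f''\le (q_f')^2/q_f$. Since the $q_f$ sum to one,
$$\sum_f|q_f''|=2\sum_f(q_f'')_+\le2\sum_f\frac{(q_f')^2}{q_f}.$$
The curvature is thus bounded by the information itself, without a square root.

Three ingredients have precedents. Measuring information one observation at a time is due to Bu, Zou and Veeravalli [11]. Comparing two optimization problems by shifting a linear noise term is the method of objective perturbation in differential privacy [12]. That stability in total variation limits overfitting is known from adaptive data analysis [13]. Our contribution is the quadratic gain, obtained from the noise already present in the outcomes.

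**Theorem 2.** *Under (N), if $b\sqrt{\log n}\le1$, then*
$$\mathbb E\Big[\big|(P_n-P)(\hat\mu-\mu)\big|\,;\,\mathcal E\Big]\le\frac{2r}{\sqrt n}+C\,b\sqrt{\log n}\,\Big(r^2+\frac Dn\Big),$$
*where $C$ depends only on $\sigma_0$.*

The first term is of the order that an independent training set would give. The second is the price of reusing the data. We now return to two arms.

**Theorem 3.** *Assume (N) and $\mathbb P(\mathcal E_w)\to1$ for $w=0,1$. If*
$$b\sqrt{\log n}\to0\qquad\text{and}\qquad b\sqrt{\log n}\,\Big(r^2+\frac Dn\Big)=o(n^{-1/2}), \tag{4}$$
*then $\hat\tau-\hat\tau^*=o_P(n^{-1/2})$. If also $\varepsilon^{(0)}$, $\varepsilon^{(1)}$ and $(\mu^{(1)}-\mu^{(0)})(X)$ have bounded fourth moments, then*
$$\frac{\sqrt n\,(\hat\tau-\tau)}{\sqrt V}\Rightarrow\mathcal N(0,1),\qquad V=\operatorname{Var}\big[(\mu^{(1)}-\mu^{(0)})(X)\big]+\sum_w\frac n{n_w}\operatorname{Var}\big[\varepsilon^{(w)}\big].$$
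*The limit is unchanged if the variances in $V$ are replaced by the sample variances of the fitted effects and of the in-sample residuals.*

Asymptotically, $V$ is the efficiency bound of Hahn [14]. When $b\asymp r\asymp\sqrt{D/n}$, condition (4) reads $r=o\big((n\log n)^{-1/6}\big)$.

### 3.1 Sparse regression with any penalty

Let $X\in\mathbb R^p$ have a nonsingular covariance matrix $\Sigma$. Call $X$ sub-Gaussian if $\|g\|_{\psi_2}\le K\|g\|_2$ for all affine $g$, with $K$ fixed. This puts no bound on the eigenvalues of $\Sigma$.

**Corollary 4.** *Assume (N), with $X$ sub-Gaussian and each $\mu^{(w)}$ affine. Let $\hat\mu^{(w)}$ minimize (1) over affine functions, with any lower semicontinuous penalty. Suppose that, with probability tending to one, each fit uses at most $k$ covariates and satisfies $\|\hat\mu^{(w)}-\mu^{(w)}\|_2^2\le Ck\log(np)/n$. If*
$$k\log(np)=o\big(n^{2/3}/\log^{1/3}n\big),$$
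*then the conclusions of Theorem 3 hold.*

For best subset selection of size $k$, with a $k$-sparse truth and $\mathcal N(0,\sigma^2)$ noise, the supposition holds automatically. There is no condition on the sizes of the nonzero coefficients, and the selected model need not be correct. The corollary also covers the lasso, the elastic net and global minimizers of concave penalties, whenever they have their usual sparsity and risk. For comparison, the lasso guarantee of [5], proved in a finite-population model, requires $k\log p=o(\sqrt n)$.

### 3.2 Binary and other bounded outcomes

Condition (N) can be arranged for any outcome in $[0,1]$. Add independent $\mathcal N(0,1/4)$ variables $\xi_i$ to the outcomes in (1), and keep the original outcomes in (2) and in the residuals. Given $X$, the log-density of $Y+\xi$ has second derivative
$$-4+16\operatorname{Var}[Y\mid X,\,Y+\xi]\le0 .$$
So the perturbed outcomes satisfy (N), and they have the same regression function. Identity (3) is unaffected. Theorem 3 therefore applies, with $\mathcal E_w$ referring to the perturbed fits, provided $V$ stays bounded away from zero. The added noise does not enter $V$.

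## 4 Non-parametric adjustments

Theorem 3 does not require linearity. For functions of $d$ variables with smoothness $s$, the Donsker condition is $s>d/2$. Least squares needs less.

**Corollary 5.** *Assume (N). Let $X$ have a density bounded below on $[0,1]^d$, and let each $\mu^{(w)}$ lie in a fixed Hölder ball of smoothness $s$. Let $\hat\mu^{(w)}$ minimize (1) over a finite subset of that ball. Suppose that the logarithm of its cardinality is at most $n^{d/(2s+d)+o(1)}$, and that $\|\hat g_w\|_2\le n^{-s/(2s+d)+o(1)}$ with probability tending to one. Then the conclusions of Theorem 3 hold for $s>d/\sqrt8$. If the same rate holds in the supremum norm, they hold for $s>d/4$.*

The candidates can be generated in any way. They could, for example, be neural networks with finite-precision weights, subject to the smoothness constraint. No undersmoothing is needed.

## 5 Sharpness of the rates

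Write $\Delta=(P_n-P)(\hat\mu-\mu)$ for one arm of size $n$. In each example the noise is standard Gaussian.

**Proposition 6.**

*(a) Let $r\le b\to0$, with $m=nr^2$ an integer and $b\sqrt m\to\infty$. Let $X$ fall in each of $m$ cells with probability $1/(nb^2)$, and otherwise in a remainder cell. Let $\mu=0$. Run unpenalized least squares over the $2^m$ functions that equal $0$ or $b$ on each of the $m$ cells and vanish on the remainder, breaking ties toward $0$. Then, with $\phi$ the standard normal density,*
$$\Delta=-\big(\tfrac14\phi(\tfrac12)+o_P(1)\big)\,br^2 .$$

*(b) Let $X=(\zeta,\sqrt{1+\zeta/2}\,Z)$, where $\zeta$ is a random sign independent of $Z\sim\mathcal N(0,I_{k-1})$, and let $\mu(X)=\zeta$. Suppose $\sqrt n\ll k\ll n$, and put $r=\sqrt{k/n}$. Ridge regression with a free intercept and penalty $nr\|\beta\|_2^2/2$ has prediction error $O_P(r)$, and $\Delta=(\tfrac12+o_P(1))\,r^3$.*

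*(c) Let $X$ be uniform on $\{\pm1\}^k$ with $1\ll k\ll n$, let $\mu=0$, and put $r=\sqrt{k/n}$. There is a linear adjustment, computed from the centered data, with prediction error $O_P(r)$ and $\Delta=(1+o_P(1))\,r^2$.*

In (a), every candidate has $\|f\|_2\le r$ and $\|f\|_\infty\le b$, and $D\asymp nr^2$. So Theorem 2 is sharp in both $b$ and $r$, up to the factor $\sqrt{\log n}$.

By (3), using one of these fits in the treated arm and the true regression in the control arm shifts $\hat\tau$ by $-(n_0/n)\Delta+o_P(n^{-1/2})$. Thus (b) shows that the exponent $2/3$ in Corollary 4 cannot be raised. One binary covariate that changes the variance of the others is enough to break the Gaussian guarantee of [2]. Part (c) shows that the gain comes from least squares: centering alone fails at $k\asymp\sqrt n$.

## 6 Discussion

Wager et al. [2] observe that Gaussian covariates make any specification search on centered data safe. Our results give a complementary guarantee, in which the covariates are general and the search is conducted by penalized squared error.

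The guarantee has limits. The errors $r$ and $b$ are measured from the true regression function. The fit must be a global minimizer, so greedy methods are not covered. The penalty must be fixed in advance, although any data-driven choice among a bounded number of penalties is allowed if each satisfies Theorem 3. Outside these conditions, cross-estimation remains the safer course. We do not know whether the factor $\sqrt{\log n}$ is needed, or whether (N) can be dropped without adding noise.

## Appendix: Proofs

### A.1 Proof of Proposition 1

We use two standard facts. First, marginals of log-concave functions are log-concave (Prékopa [15]). Second, there is a universal $c_0\in(0,1)$ such that every log-concave density $\nu$ on $\mathbb R$ with mean $0$ and variance $1$ satisfies
$$\nu\le1,\qquad \nu\ge c_0\text{ on }[-2c_0,2c_0],\qquad \int e^{st}\nu(t)\,dt\le1+Cs^2\ \text{ for }|s|\le c_0. \tag{5}$$
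These follow from the density and tail bounds in [16, Section 5].

For nonnegative vectors or densities, let $H^2(q,q')=\|\sqrt q-\sqrt{q'}\|_2^2$. This is at most $\|q-q'\|_1$. For probability laws it is also at most the Kullback–Leibler divergence.

**Lemma 7.** *Let $\xi$ have mean zero and a log-concave density. For each real $t$, let $q(t)$ be a probability vector, with coordinates that are log-concave in $t$. Then for every vector $\bar q\ge0$,*
$$\|\mathbb Eq(\xi)-q(0)\|_1\le C\,\mathbb EH^2(q(\xi),\bar q).$$

*Proof.* Rescale so that $\operatorname{Var}\xi=1$. Fix a coordinate $f$, and put $u=\sqrt{q_f}$, $a=\mathbb Eu(\xi)$ and $v^2=\operatorname{Var}u(\xi)$. We claim that
$$a^2\le u(0)^2+Cv^2. \tag{6}$$
We may assume $a>u(0)$. If $u$ vanishes on $(-\infty,0)$ or on $(0,\infty)$, then $v^2\ge c_0^2a^2$ by (5), and (6) holds.

Otherwise $0$ is interior to $\{u>0\}$. Since $\log u$ is concave, $u(t)\le u(0)e^{st}$ for some $s$ and all $t$. With probability at least $c_0^2$ we have $s\xi\le-c_0|s|$, and then $u(\xi)\le ae^{-c_0|s|}$. Hence $a^2\min(s^2,1)\le Cv^2$. This gives (6) if $|s|>c_0$. If $|s|\le c_0$, then (5) gives $a\le u(0)(1+Cs^2)$, so $a^2-u(0)^2\le Cs^2a^2\le Cv^2$.

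By (6), $\mathbb Eq_f(\xi)-q_f(0)\le Cv^2\le C\,\mathbb E\big(u(\xi)-\sqrt{\bar q_f}\big)^2$. Sum over $f$. The $\ell_1$ distance between two probability vectors is twice the sum of the positive parts of their differences. ∎

**Lemma 8.** *Let $h_i^2$ be the $H^2$ distance between the joint law of $(\hat\mu,\varepsilon_i)$ and the product of its marginals. Then $\sum_ih_i^2\le CD$.*

*Proof.* Let $e_i=\varepsilon_i/\sigma_i$, with density $\nu_i$. Assign each candidate to one model containing it, and let $J$ be the model of $\hat\mu$.

Comparisons within model $j$ depend on $e$ only through its inner products with a subspace of $\mathbb R^n$ of dimension $k_j\le k$. Take a basis matrix for this subspace, and choose a set $S_j$ of $k_j$ rows with the largest absolute determinant. Change basis so that these rows form the identity. By Cramer's rule, all entries are then at most $1$ in absolute value. The inner products become
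$$z_j=e_{S_j}+A_je_{S_j^c},\qquad\text{with}\quad \|z_j\|_1\le k\|e\|_1 .$$
The fit is a function of $T=(J,z_J)$. By data processing, $h_i^2\le\mathbb EH^2(\operatorname{law}(e_i\mid T),\nu_i)$.

Since $\nu_i\le1$, the joint density of $(z_j,e_{S_j^c})$ is at most $\prod_{i\notin S_j}\nu_i(e_i)$. Let $\rho(j,z)$ be the density of $T$, with respect to counting measure in $j$ and Lebesgue measure in $z$. Given $T=(j,z)$, the density of $e_{S_j^c}$ is at most $\rho(j,z)^{-1}\prod_{i\notin S_j}\nu_i$. Its divergence from the product law is therefore at most $-\log\rho(j,z)$.

The divergence from a product law dominates the sum of the marginal divergences. Using $H^2\le2$ for the indices in $S_J$, we get
$$\sum_ih_i^2\le2k-\mathbb E\log\rho(T).$$
Finally, apply Gibbs' inequality with the probability density $N^{-1}(2n)^{-k_j}e^{-\|z\|_1/n}$. Since $\mathbb E\|e\|_1\le n$, it gives $-\mathbb E\log\rho(T)\le\log N+k\log(2n)+k$. ∎

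To prove the proposition, fix $i$ and rescale so that $\sigma_i=1$. Let $\nu$ be the density of $\varepsilon_i$, and put
$$a_f=f(x_i)-\mu(x_i),\qquad R=\mathbb E\big[a_{\hat\mu}^2+a_{\hat\mu^{-i}}^2\big],\qquad\delta=h_i^2+R .$$
By Lemma 8, it suffices to show that $\operatorname{TV}(\hat\mu,\hat\mu^{-i})\le C\delta$.

*Step 1: two log-concave families.* Drop from (1) the terms common to all candidates. Then $\hat\mu^{-i}$ maximizes a score $L_f$ that is affine in $(\varepsilon_j)_{j\ne i}$, and $\hat\mu$ maximizes $L_f+\varepsilon_ia_f-a_f^2/2$.

Restrict both problems to the candidates with $|a_f|\le c_0$. If there are none, then $R\ge c_0^2$ and the claim is trivial. Otherwise, by Markov's inequality, the restriction changes each fit with probability at most $R/c_0^2$. Among the remaining candidates, define
$$q_f(t)=\mathbb P\big(f\text{ wins for the scores }L_g+ta_g-a_g^2/2\big),$$
$$q^0_f(t)=\mathbb P\big(f\text{ wins for the scores }L_g+ta_g\big).$$
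Each event is given by finitely many strict or weak affine inequalities in $(t,(\varepsilon_j)_{j\neq i})$. So both functions are log-concave in $t$, by Prékopa's theorem.

The restricted fits have laws $\bar q=\mathbb Eq(\varepsilon_i)$ and $q^0(0)$. We must show that $\|q^0(0)-\bar q\|_1\le C\delta$. The triangle inequality for $H$ and the bound on the effect of the restriction give
$$\mathbb EH^2(q(\varepsilon_i),\bar q)\le C\delta,\qquad\sum_f\bar q_fa_f^2\le2R. \tag{7}$$

*Step 2: changing the noise.* Let $U$ have the triangular density $\omega$ on $[-c_0,c_0]$. By (5), for $|a|\le c_0$ and all $t$,
$$\omega(t-a)\le C\nu(t),\qquad|\omega(t-a)-\omega(t)|\le C|a|\,\nu(t). \tag{8}$$
Apply Lemma 7 to $q$, once with $\xi=\varepsilon_i$ and once with $\xi=U$. By (7) and (8), both $\bar q$ and $\mathbb Eq(U)$ are within $C\delta$ of $q(0)$. Hence
$$\|\mathbb Eq(U)-\bar q\|_1\le C\delta. \tag{9}$$

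*Step 3: shifting the noise.* Put $\tilde q_f(t)=q_f(t+a_f)$. By (7) and (8),
$$\mathbb EH^2(\tilde q(U),\bar q)\le C\delta. \tag{10}$$
Also $\mathbb E\tilde q_f(U)-\mathbb Eq_f(U)=\int\big(\omega(t-a_f)-\omega(t)\big)\big(q_f(t)-\bar q_f\big)\,dt$. By (8), Cauchy–Schwarz and (7),
$$\|\mathbb E\tilde q(U)-\mathbb Eq(U)\|_1\le C\sum_f|a_f|\,\mathbb E|q_f(\varepsilon_i)-\bar q_f|\le C\Big(\mathbb EH^2(q(\varepsilon_i),\bar q)\sum_f\bar q_fa_f^2\Big)^{1/2}\le C\delta. \tag{11}$$

*Step 4: removing the quadratic term.* For all candidates $f$ and $g$,
$$L_g+(t+a_f)a_g-\tfrac12a_g^2=L_g+ta_g-\tfrac12(a_g-a_f)^2+\tfrac12a_f^2 .$$
So the margin of $f$ over any rival under these scores is at least its margin under the scores $L_g+ta_g$. Hence $q_f^0(t)\le\tilde q_f(t)$. The coordinates of $q^0(t)$ sum to one, as do those of $q(t)$, and so (11) gives
$$\mathbb E\|\tilde q(U)-q^0(U)\|_1=\sum_f\mathbb E\tilde q_f(U)-1\le C\delta. \tag{12}$$
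By (9), (11) and (12), $\|\mathbb Eq^0(U)-\bar q\|_1\le C\delta$. By (10) and (12), $\mathbb EH^2(q^0(U),\bar q)\le C\delta$. Lemma 7, applied to $q^0$, now gives $\|\mathbb Eq^0(U)-q^0(0)\|_1\le C\delta$. Therefore $\|q^0(0)-\bar q\|_1\le C\delta$. ∎

### A.2 Proof of Theorem 2

First let the fit minimize (1) over a fixed finite subset of $\mathcal F$. Write $g=f-\mu$ and $B=4b\sqrt{\log n}\le4$.

*Step 1: uniform bounds.* We claim that
$$\mathbb E\max_f\sum_ig(X_i)^2\le C(nr^2+B^2D),\qquad\mathbb E\max_f\sum_i\big(|g(X_i)|-B\big)_+\le CBD. \tag{13}$$
The functions $g$ arising from one model span a space of dimension at most $k+1$. Give it the norm $\max(\|g\|_2/r,\|g\|_{\psi_2}/b)$. By doubling a $1/2$-net, we can enclose its unit ball in the convex hull of at most $5^{k+1}$ points of norm at most $2$. So for convex $\varphi\ge0$,
$$\mathbb E\max_f\sum_i\varphi(g(X_i))\le\log(N5^{k+1})+n\max_{g'}\log Pe^{\varphi(g')},$$
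where $g'$ ranges over these points.

Take $\varphi_1(t)=t^2/B^2$ and $\varphi_2(t)=(|t|/B-1)_+\le\varphi_1(t)$. For $|t|>B$ we have $e^{\varphi_1(t)}\le n^{-2}e^{t^2/(4b^2)}$. Hence every $g'$ of norm at most $2$ satisfies
$$Pe^{\varphi_1(g')}\le1+8r^2/B^2+2n^{-2},\qquad Pe^{\varphi_2(g')}\le1+2n^{-2}.$$
This proves (13).

The function $\hat g^{-i}=\hat\mu^{-i}-\mu$ is independent of $X_i$. So $\mathbb E\,\hat g^{-i}(X_i)^2\le r^2$ and $\mathbb E(|\hat g^{-i}(X_i)|-B)_+\le2B/n^2$. Let $\operatorname{TV}_i$ be the distance between the laws of $\hat\mu$ and $\hat\mu^{-i}$ given all the covariates. Proposition 1 and (13) yield
$$\sum_i\mathbb E\operatorname{TV}_i\le C(D+nr^2). \tag{14}$$

*Step 2: deleting an observation.* Put $s=r\sqrt n$ and $\psi(t)=\max(-1,\min(1,t/s))$, and define
$$G(f)=\sum_j\big(g(X_j)-Pg\big),\qquad\Psi_i(f)=\big(g(X_i)-Pg\big)\,\psi(G(f)).$$
Since $|t|\le s+t\psi(t)$, we have $|G(\hat\mu)|\le s+\sum_i\Psi_i(\hat\mu)$.

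Given the covariates, $\Psi_i$ is a fixed function of $f$. Because $|Pg|\le B$, clipping $\Psi_i$ to $[-2B,2B]$ changes it by at most $(|g(X_i)|-B)_+$. The conditional means of the clipped function at $\hat\mu$ and at $\hat\mu^{-i}$ differ by at most $4B\operatorname{TV}_i$. By Step 1,
$$\sum_i\mathbb E\Psi_i(\hat\mu)\le\sum_i\mathbb E\Psi_i(\hat\mu^{-i})+CB(D+nr^2).$$

Now condition on all observations except the $i$-th. Then $\Psi_i(\hat\mu^{-i})=\eta\,\psi(\eta+c)$, where $c$ is a constant and $\eta$ has mean zero and variance at most $r^2$. Its mean equals $\mathbb E\,\eta\big(\psi(\eta+c)-\psi(c)\big)\le r^2/s$. Altogether,
$$\mathbb E|G(\hat\mu)|\le2r\sqrt n+CB(D+nr^2),$$
which is the stated bound after division by $n$. This also settles the case of finitely many candidates, since on $\mathcal E$ the fit wins among those in $\mathcal F$.

*Step 3: infinite classes.* The library spans a finite-dimensional space, on which evaluation at the sample points is almost surely well defined and continuous. The set $\mathcal F$ is bounded in this space, and closed by Fatou's lemma, so it is compact.

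Choose non-random finite sets $\mathcal F^1\subset\mathcal F^2\subset\cdots\subset\mathcal F$ such that the pairs $(f,\operatorname{pen}f)$ are dense in the graph of the penalty over $\mathcal F\cap\{\operatorname{pen}<\infty\}$. The minimizers over these sets form a minimizing sequence for (1) on $\mathcal F$. By lower semicontinuity, each of its limit points is a minimizer. On $\mathcal E$ the sequence therefore converges to $\hat\mu$, and Fatou's lemma completes the proof. The same limit in (13) gives
$$\mathbb E\big[P_n(\hat\mu-\mu)^2;\mathcal E\big]\le C(r^2+B^2D/n). \tag{15}$$
∎

### A.3 Proof of Theorem 3

By Theorem 2 and (4), $(P_{n,w}-P)\hat g_w=o_P(n^{-1/2})$. The two arms are independent. So, given arm $w$ and on $\mathcal E_w$, the term $(P_{n,1-w}-P)\hat g_w$ has mean zero and variance at most $r^2/n_{1-w}=o(1/n)$. The first claim follows from (3).

Next,
$$\hat\tau^*-\tau=(P_n-P)(\mu^{(1)}-\mu^{(0)})+\bar\varepsilon_1-\bar\varepsilon_0 .$$
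This is a sum over units of independent mean-zero terms, with total variance $V/n$, and Lyapunov's theorem applies.

Finally, $P_{n,w}\hat g_w^2\to_p0$ by (15) and (4), and $P_{n,1-w}\hat g_w^2\to_p0$ by independence. So the fitted sample variances differ by $o_P(1)$ from their oracle versions, which are consistent. ∎

### A.4 Proofs of Corollaries 4 and 5

For Corollary 4, take the library of affine functions of at most $k$ coordinates. Then $D\le Ck\log(np)$. We may take $r^2=Ck\log(np)/n$ and $b=Kr$, and (4) follows.

It remains to check uniqueness. Given the covariates, the function
$$y\mapsto\max_{f\in\mathcal F_w}\Big\{\sum_{i:W_i=w}\big(y_if(X_i)-\tfrac12f(X_i)^2\big)-\operatorname{pen}_w(f)\Big\}$$
is finite and convex, hence differentiable almost everywhere. The vector of fitted values of any maximizer is a subgradient. The outcomes have a density, so the fitted values are almost surely unique.

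Since $k\log(np)=o(n)$, the empirical and population $L^2$ norms agree within a factor $2$ on all affine functions of at most $2k$ coordinates, with probability tending to one. This follows from the singular value bound for matrices with independent isotropic sub-Gaussian rows [17, Theorem 4.6.1] and a union bound. On that event, the fitted values determine the function.

For best subset selection, comparing the fit with the truth gives $\sum_{i:W_i=w}\hat g_w(X_i)^2\le4\max_S\|\Pi_S\varepsilon\|_2^2$. Here $\Pi_S$ projects onto the intercept and a set $S$ of at most $2k$ columns. With Gaussian noise, the maximum is at most $Ck\log(np)$ with probability tending to one, by chi-squared tail bounds. The norm comparison then gives the required risk bound.

For Corollary 5, let each candidate be a model of dimension zero, and put $\alpha=2s/(2s+d)$. On a cube of side $h\le1$, a function $g$ in a fixed Hölder ball is within $Ch^s$ of a polynomial of bounded degree. Hence $\|g\|_\infty\le C(h^{-d/2}\|g\|_2+h^s)$, and optimizing over $h$ gives $\|g\|_\infty\le C\|g\|_2^\alpha$.

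We may therefore take $r^2+D/n=n^{-\alpha+o(1)}$ and $b=n^{-\alpha^2/2+o(1)}$. Condition (4) holds if $\alpha^2+2\alpha>1$, which is $s>d/\sqrt8$. With $b=n^{-\alpha/2+o(1)}$, it holds if $\alpha>1/3$, which is $s>d/4$. ∎

### A.5 Proof of Proposition 6

(a) Let $M_c$ be the count in cell $c$. Its mean is $\lambda=b^{-2}\to\infty$, and $\lambda/n\le1/m\to0$. The fit equals $bI_c$ on cell $c$, where $I_c$ indicates that the noise in the cell sums to more than $bM_c/2$. Given the counts, the $I_c$ are independent with means $F(M_c/\lambda)$, where $F(x)=1-\Phi(\sqrt x/2)$ for $x>0$ and $F(0)=0$.

We have $F'(1)=-\phi(1/2)/4$, and $|F(x)-F(1)-F'(1)(x-1)|\le C(x-1)^2$ for all $x\ge0$. Hence
$$n\Delta=b\sum_c(M_c-\lambda)\big(I_c-F(M_c/\lambda)\big)+bF(1)\sum_c(M_c-\lambda)+bF'(1)\sum_c\frac{(M_c-\lambda)^2}{\lambda}+O\Big(b\sum_c\frac{|M_c-\lambda|^3}{\lambda^2}\Big).$$
The first two terms have second moments at most $b^2m\lambda=m$, so they are $o_P(bm)$. The sum in the third term has mean $m(1-\lambda/n)$, and variance $O(m)$ by the Efron–Stein inequality. The last term has mean $O(bm/\sqrt\lambda)$. Thus $n\Delta=(F'(1)+o_P(1))\,bm$.

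(b) The design is centered, isotropic and sub-Gaussian, and the true slope is the first basis vector $e_1$. Let $\hat\Sigma$ be the sample covariance of $X$, and $\hat s$ its sample covariance with the noise. Then $\|\hat\Sigma-I\|$, $\|\bar X\|_2$ and $\|\hat s\|_2$ are $O_P(r)$, and
$$\hat\beta-e_1=(\hat\Sigma+rI)^{-1}(\hat s-re_1),\qquad\Delta=\bar X\cdot(\hat\beta-e_1).$$
The intercept error is $\bar\varepsilon-\Delta$, so the prediction error is $O_P(r)$.

Given the design, the contribution of $\hat s$ to $\Delta$ has mean zero and variance $O_P(r^2/n)$. For the other contribution, use
$$(\hat\Sigma+rI)^{-1}=(1-r)I-(\hat\Sigma-I)+O_P(r^2),\qquad(\hat\Sigma-I)e_1=\bar Q-\bar\zeta\bar X,$$
where $Q_i=\zeta_iX_i-e_1$. This gives $\Delta=r\,\bar X\cdot\bar Q+O_P(r/\sqrt n+r^4)$. The product $\bar X\cdot\bar Q$ has mean $\mathbb E[\zeta\|X\|_2^2]/n=(k-1)/(2n)$ and variance $O(k/n^2)$. Since $k\gg\sqrt n$, we have $r/\sqrt n=o(r^3)$, and the claim follows.

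(c) Take $\hat\beta_j=1-\max_i(X_{ij}-\bar X_j)$, with the usual centered intercept. With probability tending to one, every column contains a $+1$, and then $\hat\beta=\bar X$. Hence $\Delta=\|\hat\beta\|_2^2=\|\bar X\|_2^2=(1+o_P(1))\,k/n$. ∎
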